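# The Price of Caution: Lower Bounds for Linear-Memory Tree Search of Unknown Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Zoomer and Budgeted Tree Search solve integer-cost tree search problems with $O(N_*\log\theta^*)$ expansions, where $\theta^*$ is the optimal cost and $N_*$ counts the nodes of cost at most $\theta^*$. We ask whether the logarithm can be removed when memory must be linear in the unknown depth $d_*$ of those nodes. For algorithms that represent a node by its path, it cannot: even with randomization, some unit-cost ternary trees require $\Omega(N_*\log\theta^*)$ expansions. With general integer costs, such algorithms cannot even attain this bound. If their memory is polynomial in $d_*$, their worst-case overhead relative to $N_*$ is at least $\theta^*-1$, while that of IDA\* is at most $\theta^*$. A depth-capped variant of Zoomer matches our lower bound, including its leading constant, in a specified range of parameters. Finally, when states are stored compactly, an algorithm with $O(d_*)$ states and $\sqrt{N_*}$ further bits still needs $\Omega(N_*\log^* N_*)$ expansions on trees of unbounded branching factor.

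## 1 Introduction

On a tree, A\* [Hart et al., 1968] expands at most $N_*$ nodes, but it may have to store most of them. IDA\* [Korf, 1985] stores a single path of length at most $d_*$. It pays for this with one pass per cost value, or up to $\theta^*N_*$ expansions for integer costs.

Zoomer [Orseau et al., 2019] and the algorithm of Sturtevant and Helmert [2019], later merged into Budgeted Tree Search [Helmert et al., 2019], reduce this to $O(N_*\log\theta^*)$. They do so by trying cost thresholds that may exceed $\theta^*$, under an expansion budget. Their memory is linear in the depth that they themselves reach. This depth is $O(d_*)$ for unit costs but can be exponentially larger in general (Remark 1). Two questions follow. Is the logarithm necessary? And can one algorithm have both the speed of Zoomer and the memory of IDA\*?

The lower bounds we know of answer neither question. The closest is due to Mahanti et al. [1992], who show that no *best-first* algorithm with $o(N_*)$ memory always makes $O(N_*)$ expansions. Zoomer is not best-first. Karp et al. [1986] model low-memory branch and bound as finding the $n$th smallest cost in a tree by walking along its edges. For that task, Borst et al. [2023] prove that $s$ memory cells force $\Omega(n\log_s n)$ moves. However, a search algorithm never has to find a node of an exact rank.

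We first consider algorithms that represent a node by its path, as Helmert et al. do, so that little memory implies little depth. We construct trees that must be scanned almost completely each time the algorithm's depth allowance grows (Theorem 2). It follows that Zoomer is optimal up to a constant factor on unit-cost trees of size $N$ and depth between $\log^2N$ and $N^{1/3}$ (Corollary 4). It also follows that the second question has a negative answer, even if memory polynomial in $d_*$ is allowed (Corollary 5).

We then add a depth cap to Zoomer. In the same range of depths, and for costs polynomial in the depth, this shows that the best possible overhead with linear memory is $\Theta(\min\{\theta^*,\log d_*\})$ (Corollary 8).

Last, we let every state fit in one register, whatever its depth. If the branching factor is unbounded, $O(d_*)$ registers and $\sqrt{N_*}$ further bits still force an overhead of $\Omega(\log^*N_*)$ (Theorem 9). All our lower bounds allow randomization, and all rely on $d_*$ being unknown.

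## 2 Notation and Background

We write $\log$ for $\log_2$ and $\log^*$ for the iterated logarithm. A search tree is a prefix-closed set of words over $\{1,\dots,b\}$, and the depth of a node is its length. The cost $f$ takes positive integer values and is nondecreasing from parent to child. *Unit costs* means $f=1+\text{depth}$. There is at least one goal, the root is not a goal, and the cost of the root is given.

Let $\theta^*$ be the least cost of a goal. Let $N_*<\infty$ be the number of nodes of cost at most $\theta^*$, and let $d_*$ be their largest depth. For unit costs, $d_*$ is the solution depth.

**Algorithms.** *Expanding* a word returns its children with their costs and goal flags, or reports that the word is not a node. A goal is *found* when its parent is expanded. Between expansions an algorithm has a *configuration*, the content of its memory, which determines whether it halts and otherwise which word it expands next. The next configuration is an arbitrary function of the current one, the answer, and fresh random bits. Until Section 5, any word may be expanded at any time.

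The *overhead* of an algorithm on a class of trees is the supremum, over the class, of its expected number of expansions divided by $N_*$.

**Caution.** A *memory bound* is a function $M$ on the nonnegative integers, with nonnegative integer values, such that $M(d+1)\ge M(d)+2$. Define
$$D_0=1,\qquad D_{j+1}=M(D_j),\qquad \lambda(d)=\max\{j: D_j\le d\}.$$
The main example is $M(d)=\rho d$ with an integer $\rho\ge2$, for which $\lambda(d)=\lfloor\log_\rho d\rfloor$.

An algorithm is *$(M,s,p)$-cautious* on a tree if, with probability at least $p$, it finds a goal while using configurations of at most $s$ bits and expanding only words of depth less than $M(d_*)$. The goal need not be optimal.

An algorithm is *path-based* if it needs at least $t$ bits to expand a word of depth $t$. This holds whenever it writes the word down or keeps a stack of ancestors. A path-based algorithm that always finds a goal with at most $s<M(d_*)$ bits is $(M,s,1)$-cautious. Our lower bound also allows $s$ to be much larger than $M(d_*)$.

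**Remark 1.** Zoomer repeatedly doubles an expansion budget. For each budget it runs an exponential search [Bentley and Yao, 1976] on the threshold of a depth-first search. Its thresholds stay below $2\theta^*$, so with unit costs it only expands nodes of depth less than $3d_*$.

For other costs this fails. Give a root of cost 1 three subtrees, in this order:

- an infinite binary tree with all costs 4;
- a complete binary tree of height $h\ge1$ with all costs 1;
- a node of cost 2 whose child is a goal of cost 3.

Then $d_*=h+1$ and $N_*=2^{h+1}+2$. Zoomer completes thresholds 1 and 2, then tries threshold 4 with budget $2^{h+2}$. It spends this whole budget on one branch, so its stack grows exponentially in $d_*$.

## 3 The Haystack Problem

Take a large shallow tree and hang long chains from a few of its nodes, called *needles*. The chains add little to $N_*$, but there are too many needles to remember. A cautious algorithm cannot follow a chain to its end, because another chain may hold a much shallower goal. It must therefore visit the chains in rounds of increasing depth, and in each round it has to find them again.

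**Theorem 2.** Let $M$ be a memory bound, let $\eta\in(0,1)$, and let $n,d,s,K$ be positive integers such that
$$d\,(s+1+\ln(n+1))\le \eta^3n/3,\qquad 2\le K\le\lambda(d)-\lambda(\lfloor\log n\rfloor+1).$$
There is a family of ternary trees, each with one goal, $d_*\le d$ and $n\le N_*\le(1+\eta)n$, with the following property. Every algorithm that is $(M,s,p)$-cautious on all of them makes at least
$$(p-\eta)(K-1)\,n$$
expansions in expectation on some member with $d_*=d$. The family can be given either unit costs or costs in $\{1,\dots,K\}$.

The proof cuts a run into phases and treats the memory at the start of each phase as advice, as in Borodin and Cook [1982]. It uses one lemma, a variant of the standard direct product bound for search (see Klauck et al. [2007]).

Let $X$ be a uniformly random set of $m\ge1$ needles among $n$ *sites*. A *prober* is a deterministic procedure that adaptively asks whether sites belong to $X$ and may stop at any time.

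**Lemma 3.** Fix $Z$ probers and select one by any rule, which may be random and may depend on $X$. Let $Q$ be the number of distinct sites it probes, and let $Y$ be the number of needles among them. If $\eta\in(0,1)$ and $m\ge2\eta^{-2}\ln(Z(n+1))$, then
$$\mathbb E[Q]/n\ \ge\ \mathbb E[Y]/m-\eta.$$

*Proof.* Put $q=m/n$. For prober $z$, with counts $Q_z$ and $Y_z$, put $W_z=\eta Y_z-q(e^\eta-1)Q_z$.

Suppose first that the sites are needles independently with probability $q$. Each probe of a new site multiplies $e^{W_z}$ by a factor whose conditional mean is
$$(1+q(e^\eta-1))\,e^{-q(e^\eta-1)}\le1.$$
Hence $\mathbb E[e^{W_z}]\le1$. The event $|X|=m$ has probability at least $1/(n+1)$, because $m$ is a mode of the binomial distribution. For a uniform $m$-set we therefore have $\mathbb E[e^{W_z}]\le n+1$.

The value $W$ of the selected prober satisfies $e^W\le\sum_ze^{W_z}$, so Jensen's inequality gives $\mathbb E[W]\le\ln(Z(n+1))$. Rearranging,
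$$\frac{\mathbb E[Q]}n\ \ge\ \frac{\eta}{e^\eta-1}\cdot\frac{\mathbb E[Y]}m-\frac{\ln(Z(n+1))}{m(e^\eta-1)}.$$
Now $\eta/(e^\eta-1)\ge1-\eta/2$, $Y\le m$, and the last fraction is at most $\eta/2$. ∎

*Proof of Theorem 2.*

**The trees.** Let $H$ consist of the first $n$ nodes of the complete binary tree in breadth-first order. Its height is $h=\lfloor\log n\rfloor$, and its nodes are the sites. Let
$$m=\lceil2\eta^{-2}(s+1+\ln(n+1))\rceil.$$
By assumption, $md\le\eta n$. For an $m$-set $X\subseteq H$, form $T_X$ by attaching to each $x\in X$, through the letter 3, a chain that ends at depth $d$. This tree has no goal and at most $(1+\eta)n$ nodes.

Put $d_i=D_{\lambda(h+1)+i}-1$ for $1\le i<K$, and put $d_K=d$. Then $d_1\ge h+1$. Since $M(d_i)\le M(d_i+1)-2$, we also have
$$M(d_i)\le d_{i+1}-1\qquad(1\le i<K).\tag{1}$$
Use either unit costs or the costs $f(y)=\min\{i:\text{depth}(y)\le d_i\}$.

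For $x\in X$ and $i\le K$, let $T_{X,x,i}$ be $T_X$ with the node at depth $d_i$ on the chain of $x$ marked as the goal. These trees form the family. For both choices of costs, $T_{X,x,i}$ has $d_*=d_i$ and $N_*\ge n$. With the same random bits, the runs on $T_{X,x,i}$ and $T_X$ make the same requests up to and including the first expansion of the goal's parent.

**Phases.** Choose $X$ uniformly and run the algorithm on $T_X$. Let $R_i$ be the longest prefix of this run in which every expansion has depth less than $M(d_i)$ and is requested by a configuration of at most $s$ bits. Let $R_0$ be empty. These prefixes are nested, and *phase $i$* is the part of $R_i$ after $R_{i-1}$.

Say that expanding a word *probes* its longest prefix in $H$. The answer depends only on the word and on whether this site is a needle. Let $Q_i$ and $Y_i$ count the distinct sites and the distinct needles probed in phase $i$.

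**Each phase probes many needles.** Fix $X$ and $x\in X$. The algorithm is cautious on $T_{X,x,i}$, so with probability at least $p$ the parent of that tree's goal is expanded in $R_i$. This parent has depth $d_i-1$, so by (1) it is not expanded in $R_{i-1}$. Thus $x$ is probed in phase $i$ with probability at least $p$. It follows that $\mathbb E[Y_i]\ge pm$.

**Each phase probes many sites.** Let each phase draw its random bits from a separate independent tape, which does not change the law of the run. Fix the tape of phase $i$. The phase, including the moment it ends, is then a prober determined by its first configuration. Counting the empty phase, there are at most $Z=2^{s+1}$ such probers. Applying Lemma 3 and averaging over the tape gives $\mathbb E[Q_i]\ge(p-\eta)n$.

Hence, for some $X$, the expected length of $R_{K-1}$ is at least $(p-\eta)(K-1)n$. By (1), no node of depth $d_K-1$ is expanded in $R_{K-1}$. So for any $x\in X$, the run on $T_{X,x,K}$ contains all of $R_{K-1}$. ∎

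**Corollary 4 (unit costs).** Fix $M(d)=\rho d$ and $p>0$. Let $N\to\infty$ with $\log^2N\le d\le N^{1/3}$, and consider the unit-cost ternary trees with $N_*\le N$ and $d_*\le d$. Every algorithm that is $(M,\sqrt N,p)$-cautious on them makes $\Omega(N_*\log\theta^*)$ expected expansions on one with $\theta^*=d+1$.

*Proof.* Take $n=\lfloor N/2\rfloor$, $s=\lfloor\sqrt N\rfloor$ and $\eta=n^{-1/20}$. The first condition of Theorem 2 holds for large $N$. The second allows $K\ge\log_\rho(d/\log N)-1\ge\frac12\log_\rho d-1$. ∎

By Remark 1, Zoomer is such an algorithm for $\rho=3$. Its expansion bound is therefore optimal on these trees up to a constant factor.

**Corollary 5 (integer costs).** Fix $K\ge2$ and a polynomial $q$. Suppose a path-based algorithm always finds a goal with at most $q(d_*)$ bits on ternary trees with costs in $\{1,\dots,K\}$. Then its overhead on these trees is at least $K-1$.

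*Proof.* Choose integers $C\ge2$ and $k\ge1$ such that $M(d)=Cd^k$ exceeds $q(d)$ for all $d\ge1$. Take $d=\lfloor n^{1/(3k)}\rfloor$ and $s=M(d)$. Applying $M$ to $\lfloor\log n\rfloor+1$ a total of $K$ times gives a number polylogarithmic in $n$. So for fixed $\eta$ and large $n$, both conditions of Theorem 2 hold. The overhead is at least $(K-1)(1-\eta)/(1+\eta)$, and $\eta$ is arbitrary. ∎

On the same trees, IDA\* has overhead at most $K$ and Zoomer has overhead $O(\log K)$. Every path-based algorithm with Zoomer's guarantee must therefore sometimes use memory superpolynomial in $d_*$.

**Remark 6.** Theorem 2 restricts only the depth and the number of bits. With unit costs, it therefore also covers algorithms with compact states, provided they never expand nodes costing more than a constant times $\theta^*$. It also lets $\rho$ depend on $N$. For example, an algorithm that packs its path into $O(d_*)$ words of $O(\log N)$ bits has $\rho=O(\log N)$. Its overhead is then $\Omega(\log N/\log\log N)$ for $d=\lfloor N^{1/3}\rfloor$.

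## 4 Capped Zoomer

Theorem 2 charges one pass for each increase of the depth allowance. Algorithm 1 shows that one extra pass per increase is enough. It keeps a depth cap $D$ and lets branch and bound treat nodes of depth $D$ as if they were goals. When such a node is the best one of a completed pass, its cost is at most $\theta^*$. This proves that $d_*\ge D$, so the cap can be raised.

**Algorithm 1:** Capped Zoomer. The cap `D` is global.

```
def query(θ, B):
  repeat:                                # one pass
    t := θ; last := none
    search depth-first; on reaching a node x with f(x) <= t:
      if x is a goal or depth(x) == D:
        t := f(x) - 1; last := x
      elif this pass has expanded B distinct nodes:
        return "budget exceeded"
      else: expand x
    if last is none: return "clear"
    if last is a goal: halt with solution last
    D := M(D)                            # raise the cap

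def CappedZoomer(ε):
  D := M(1)
  for k := 0, 1, 2, ...:
    B := floor((1+ε)^k); lower := 0; upper := ∞
    while upper > lower + 1:
      if upper == ∞: θ := max(1, 2*lower)
      else:          θ := floor((lower + upper)/2)
      if query(θ, B) == "clear": lower := θ
      else:                      upper := θ
```

**Theorem 7.** Let $M$ be nondecreasing with $M(c)>c$ for $c\ge1$, and define $\lambda$ as before. For $\varepsilon\in(0,1]$, Capped Zoomer returns an optimal solution and expands only nodes of depth less than $M(d_*)$. Its number of expansions is at most
$$\Big((1+\varepsilon)\lambda(d_*)+\frac{4\omega}{\varepsilon}\Big)N_*,\qquad\text{where }\omega=2\lceil\log\theta^*\rceil+1.$$

*Proof.*

**One pass.** Consider a pass that stays within budget, and let $t$ be its final threshold. By induction on depth, every node $x$ with $f(x)\le t$ was reached and expanded. Indeed, had $x$ been a goal or of depth $D$, the threshold would have dropped below $f(x)$. Hence $\theta^*>t$.

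If `last` is none, then $t=\theta$, so "clear" implies $\theta<\theta^*$. Otherwise $f(\texttt{last})=t+1\le\theta^*$. In that case either `last` is an optimal goal or $D\le d_*$. So the cap is raised from $D_j$ only when $D_j\le d_*$. This happens at most $\lambda(d_*)$ times in the whole run, and $D\le M(d_*)$ throughout.

**One budget.** Doubling stops no later than the first power of two that is at least $\theta^*$. Bisection then takes at most $\lceil\log\theta^*\rceil$ queries. Each budget therefore gives rise to at most $\omega$ queries.

The answer "budget exceeded" means that more than $B$ nodes cost at most $\theta$. If $B\ge N_*$, this implies $\theta>\theta^*$. Then $\texttt{lower}<\theta^*<\texttt{upper}$ holds throughout, so the loop can only end by halting with a solution.

**Total.** Every budget used is thus at most $(1+\varepsilon)N_*$, and their sum is at most $(1+\varepsilon)^2N_*/\varepsilon\le4N_*/\varepsilon$. There is one pass per query and one more per raise, which gives the bound. ∎

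On ternary trees and for fixed $\varepsilon$, the algorithm needs $O(M(d_*)\log(2\theta^*)+\log N_*)$ bits.

**Corollary 8.** Fix $M(d)=\rho d$. Let $N\to\infty$ with $\log^2N\le d\le N^{1/3}$ and $2\le\theta\le d^{O(1)}$. Consider the ternary trees with $N_*\le N$, $d_*\le d$ and $\theta^*\le\theta$. The least overhead of an $(M,\sqrt N,1)$-cautious algorithm that solves them optimally is
$$\Theta(\min\{\theta,\log d\}).$$
If moreover $\theta\to\infty$ and both $\theta$ and $\log N$ are $d^{o(1)}$, it is $(1+o(1))\min\{\theta,\log_\rho d\}$.

*Proof.* For the lower bounds, take $n,s,\eta$ as in Corollary 4. Apply Theorem 2 with costs in $\{1,\dots,K\}$, where
$$K=\min\{\theta,\ \lambda(d)-\lambda(\lfloor\log n\rfloor+1)\}\ \ge\ \min\{\theta,\ \log_\rho(d/\log N)-1\}.$$
For the upper bounds, use the better of IDA\* and Capped Zoomer. Their overheads are at most $\theta$ and $(1+\varepsilon)\log_\rho d+O(\varepsilon^{-1}\log\theta)$, and $\varepsilon$ can be any small constant. ∎

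## 5 Compact States

If a state takes the same space at every depth, an algorithm can follow a chain while forgetting it, and the trees of Section 3 become easy. We now show that a constant overhead remains impossible when the branching factor is unbounded.

In the *register model*, a configuration consists of at most $s$ bits and a list of registers. Each register holds a previously expanded node together with its list of children. Reading, copying and clearing registers is free. A node can be expanded only if it is the root or its parent is in a register, and it may then be stored in any register. Depth is not restricted. IDA\* uses at most $d_*+1$ registers.

An algorithm is *$(M,s,p)$-frugal* on a tree if, with probability at least $p$, it finds a goal while using at most $M(d_*)$ registers and $s$ further bits.

**Theorem 9.** Let $M$ be any memory bound, $K\ge2$ and $\eta\in(0,1)$. For all large enough $n$, there is a family of trees with branching factor $n$, $d_*\le\log n$ and $n\le N_*\le(1+\eta)n$, with the following property. Every algorithm that is $(M,2\sqrt n,p)$-frugal on all of them makes at least
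$$(p-4\eta)(K-1)\,n$$
expected expansions on some member. The family can be given either unit costs or costs in $\{1,\dots,K\}$.

For fixed $M(d)=\rho d$, one can take $K=(1-o(1))\log^*n$ and $\eta=1/K$. The bound is then $(p-o(1))N_*\log^*N_*$.

The proof replaces the chains by trees that are expensive to traverse with few registers. Fix $a\ge2$. Let $P_0$ be a node, called a *bud*, with one child. For $j\ge1$, let $P_j$ be a path of $a^j$ nodes, called its *stem*, whose last node carries $a$ copies of $P_{j-1}$. Then $P_j$ has $a^j$ buds and $(j+2)a^j$ nodes. The next argument is in the style of the pebbling bound of Paterson and Hewitt [1970].

**Lemma 10.** Let $j>S\ge0$. Suppose a run starts with no register in a given copy of $P_j$, never has more than $S$ registers in it, and expands $y$ distinct buds of it. Then the run makes at least $ay$ expansions in this copy.

*Proof.* We use induction on $S$. If $S=0$, the parent of a bud is never held, so $y=0$.

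For $S\ge1$, call one of the $a$ copies of $P_{j-1}$ *saturated* if at some time it contains $S$ registers. By induction, each unsaturated copy receives at least $a$ expansions for each of its expanded buds.

Suppose $u$ copies are saturated, and choose a time of saturation for each. At such a time no other part of $P_j$ contains a register. The whole stem is therefore expanded before the first of these times, and again between any two consecutive ones. This gives $ua^j$ expansions of the stem, which is $a$ for every bud in the saturated copies. ∎

*Proof of Theorem 9.*

**The trees.** Put $r=\lceil4K^2/\eta^3\rceil$ and $S_0=0$. For $i\ge1$, let $G_i$ be the tree $P_{S_{i-1}+1}$ with parameter $a_i=r(S_{i-1}+3)$, and put
$$g_i=|G_i|,\qquad d_i=\text{height}(G_i)+2,\qquad S_i=M(d_i).$$
These sequences are increasing, and $G_i$ has exactly $rg_i/a_i$ buds. Write $g=g_K$. We assume that $n$ exceeds an absolute constant and that
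$$g_{K+1}\le\log n.\tag{2}$$
Then $K$, $1/\eta$, $g$, $d_K$ and $S_K$ are all at most $\log n$.

The sites are the $n$ children of the root. Let $m=\lceil\eta n/(4Kg)\rceil$. For an $m$-set $X$ of sites, form $T_X$ by attaching $\lceil g/g_i\rceil$ copies of $G_i$ to each needle, for every $i\le K$. This tree has at most $1+n+2Kgm\le(1+\eta)n$ nodes.

Call the buds in the copies of $G_i$ the buds of *type $i$*. Define costs from depths as in Theorem 2. The family consists of the trees $T_X$ with the child of one bud marked as the goal. If that bud has type $i$, then $d_*=d_i$.

**Phases.** Choose $X$ uniformly and run the algorithm on $T_X$. Let $L=\lfloor Kn/\eta\rfloor$. Let $R_i$ be the longest prefix of at most $L$ expansions that uses at most $S_i$ registers and $2\sqrt n$ bits, with $R_0$ empty. Expanding a site or one of its descendants probes that site. Define the phases, $Q_i$ and $Y_i$ as before.

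Let $\beta_i$ be the number of buds of type $i$. Then
$$a_i\beta_i\ge rgm\ge Kn/\eta^2\ge L/\eta.$$
Summing Lemma 10 over the copies of $G_i$ shows that, in every run,
$$R_{i-1}\text{ expands at most }\eta\beta_i\text{ buds of type }i.\tag{3}$$

**The prefix $R_{K-1}$ is long.** We claim that $\mathbb E|R_{K-1}|\ge(p-3\eta)(K-1)n$. If $|R_{K-1}|=L$ with probability at least $\eta$, this follows from $\eta L\ge(K-1)n$. So assume otherwise, and let $i<K$.

Fix $X$ and a bud of type $i$. The algorithm is frugal on the tree whose goal lies below this bud. So with probability at least $p$, either the bud is expanded in $R_i$ or $|R_i|=L$. The second event implies $|R_{K-1}|=L$. Averaging over the bud and over $X$, the expected fraction of buds of type $i$ expanded in $R_i$ is at least $p-\eta$. By (3), the expected fraction expanded in phase $i$ is at least $p-2\eta$. All needles carry equally many of these buds, so $\mathbb E[Y_i]\ge(p-2\eta)m$.

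Given its random tape, phase $i$ is a prober determined by its starting time and first configuration. (The prober stops if an answer contradicts that configuration.) At most $V=1+n+2Kgn$ words occur in the trees $T_X$, and each has at most two possible lists of children. So we can take
$$Z\le(L+1)\,2^{2\sqrt n+1}(2V+1)^{S_K},$$
which gives $\ln Z=O(\sqrt n)$. Since $m\ge n/(4\log^3n)$ and $\eta\ge1/\log n$, Lemma 3 applies. It gives $\mathbb E[Q_i]\ge(p-3\eta)n$, and summing over $i<K$ proves the claim.

**The hard member.** Place the goal below a uniformly random bud of type $K$. Condition on $X$ and on the run on $T_X$. By (3), this bud is not expanded in $R_{K-1}$ with probability at least $1-\eta$. In that case the run on the marked tree contains all of $R_{K-1}$. Its expected length is therefore at least $(1-\eta)\mathbb E|R_{K-1}|\ge(p-4\eta)(K-1)n$.

**Linear memory.** Let $M(d)=\rho d$ and $\eta=1/K$, so that $r=4K^5$ and $g_1=9r$. We have $S_i\le\rho(g_i+1)$ and $r\le g_i$. For large $K$ it follows that
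$$g_{i+1}=(S_i+3)\big(r(S_i+3)\big)^{S_i+1}\le2^{g_i^2}.$$
Thus $x_i=4g_i^2$ satisfies $x_{i+1}\le2^{x_i}$, and $\log^*g_{K+1}\le K+O(\log^*K)$. Condition (2) therefore holds for some $K=(1-o(1))\log^*n$. ∎

**Remark 11.** For a large enough constant $\rho$, the order $\log^*n$ is best possible for frugal algorithms on trees with $b\le n$, $N_*\le2n$, $d_*\le\log n$ and $\theta^*\le\log^*n$. The appendix gives the matching algorithm.

## 6 Conclusion

An algorithm whose memory is tied to an unknown depth must certify that depth before it uses more memory, and each certificate can cost a full pass. For path-based algorithms, this makes Zoomer's logarithm necessary with unit costs. With general integer costs, it makes Zoomer's guarantee incompatible with the memory of IDA\*. Table 1 collects the bounds.

**Table 1:** Worst-case overhead, under the assumptions of the cited statements.

| Memory | Trees | Lower bound | Upper bound |
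|---|---|---|---|
| Depth $\rho d_*$, $\rho\ge3$ (Cor. 4) | ternary, unit costs | $\Omega(\log\theta^*)$ | $O(\log\theta^*)$, Zoomer |
| Polynomial in $d_*$, path-based (Cor. 5) | ternary, costs $\le K$ | $K-1$ | $K$, IDA\* |
| Depth $\rho d_*$ (Cor. 8) | ternary, $\log_\rho d\le\theta\le d^{o(1)}$ | $(1-o(1))\log_\rho d$ | $(1+o(1))\log_\rho d$, Thm. 7 |
| $\rho d_*$ registers (Thm. 9, Rem. 11) | unbounded branching | $(1-o(1))\log^*n$ | $O(\log^*n)$, Thm. 12 |

Our lower bounds do not apply when $d_*$ is known up to a constant factor. They also leave open whether a constant overhead is possible when states are compact and the branching factor is bounded.

## Appendix A: Capped Zoomer with Registers

With compact states, the cap can grow much faster than the number of registers. Assume $b\ge2$.

**Theorem 12.** In the register model, a deterministic algorithm finds an optimal solution with $O(d_*)$ registers, $2^{O(\sqrt{d_*})}\log b+O(\log(\theta^*N_*))$ further bits, and
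$$O\big(N_*(1+\log\theta^*+\log^*d_*)\big)$$
expansions.

The number of further bits is not linear in $d_*$, but it is $n^{o(1)}$ on the trees of Remark 11.

Checkpointing [Griewank, 1992; Matias and Porat, 2003] runs a deep depth-first search with few registers, at a logarithmic overhead. We need a constant overhead, and we obtain it by changing the order of the search.

**Lemma 13.** Let $D=2^k\ge2$. An unknown tree with $y$ nodes and height at most $D$ can be expanded completely with $O(y)$ expansions, $O(\log^2D)$ registers and $D^{O(1)}\log b$ further bits. The procedure learns about the tree only by asking whether a held node has a further child, which it then expands at once.

The last property means that a run stopped early is a prefix of the run on the tree of nodes expanded so far. Its cost is therefore linear in the number of those nodes.

*Proof.* A *known* tree with $z$ nodes, whose root is held, can be *toured* with one expansion per other node and $O(1+\log z)$ registers. To do so, visit the largest subtree last and release the parent's register on entering it.

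**Small trees.** Suppose first that $y\le D^2$, and record in bits everything that is discovered. For a held node $v$, the procedure $\mathrm{Explore}(v,j)$ expands all descendants of $v$ within distance $2^j$. It returns, in a register, the lowest common ancestor of those at distance exactly $2^j$, or nothing if there are none.

For $j=0$, it expands the children of $v$ and returns nothing, the only child, or $v$. For $j\ge1$, it proceeds as follows.

1. Compute $u=\mathrm{Explore}(v,j-1)$. If this is nothing, return nothing.
2. Let $F$ be the descendants of $v$ at distance $2^{j-1}$, and let $U$ be the union of the paths from $u$ to $F$. Keeping a copy of $u$, tour $U$ and call $\mathrm{Explore}(w,j-1)$ at each $w\in F$.
3. If at most one of these calls returns a node, return that node or nothing. Otherwise the required ancestor lies in $U$, so walk to it from $u$ and return it.

The call $\mathrm{Explore}(\text{root},k)$ expands the whole tree. It has $k+1$ levels of recursion, each using $O(\log D)$ registers. Apart from its recursive calls, each call re-expands at most $2(|U|-1)$ nodes.

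To bound the total, partition the tree into *long paths*, each of which always continues to a child of greatest height [Bender and Farach-Colton, 2004]. If $|F|=1$, then $|U|=1$. Otherwise every level of $U$ below $u$ has at least two nodes. So at least half of $U\setminus\{u\}$ lies on long paths that avoid $u$.

Let $\pi$ be a long path that meets $U$ and avoids $u$. Its top lies in $U\setminus\{u\}$, say at depth $\tau$, and it reaches the depth $t$ of $F$. Charge $\pi$ the amount $t-\tau+1$, which is at least $|\pi\cap U|$. The re-expansions of the call are at most four times its charges.

Let $A(t)$ be the largest power of two dividing $t$. The depth of $v$ is a multiple of $2^j$, so $A(t)=2^{j-1}$ and
$$t-A(t)<\tau\le t.$$
The pair $(\pi,t)$ determines $j$ and $v$, so it is charged at most once.

Suppose $\pi$ is charged at depths $t<t'$. Then $t'-A(t')<t<t'$, which forces $A(t)<A(t')$. Hence $A(t)$ divides $t'-t$, and the charge at $t$ is at most $A(t)\le t'-t$. So all the charges to $\pi$ except the deepest sum to at most $|\pi|$, and the deepest is also at most $|\pi|$. There are therefore at most $8y$ re-expansions.

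**Large trees.** The procedure $\mathrm{Traverse}(v)$ runs $\mathrm{Explore}(v,k)$, with depths measured from $v$. It stops this run if the set $W$ of nodes seen, including $v$, reaches size $D^2$. If that does not happen, the subtree of $v$ is complete.

Otherwise the call is *full*. It releases all registers except the one holding $v$, including those of its caller. It then tours $W$. At each node of $W$ it expands every remaining child $w$ and calls $\mathrm{Traverse}(w)$. When a full call returns, its caller restores its $O(\log D)$ tour registers by walking from the root. This takes $O(D\log D)=O(D^2)$ expansions.

The sets $W$ of different calls are disjoint, and each full call owns $D^2$ nodes. The total number of expansions is therefore $O(y)$. At any time, registers are used only by one tour and one run of Explore. The recursion has depth at most $D+1$, and each level records $O(D^2)$ words of length at most $D$. ∎

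*Proof of Theorem 12.* Run Algorithm 1 with $\varepsilon=1$ and $M(c)=2^{\lceil\sqrt c\rceil+1}$, performing each pass by Lemma 13. When the procedure asks for a further child, test the remaining children as in Algorithm 1 and supply the first one that is to be expanded. The threshold only decreases, so a rejected child stays rejected. Each pass is therefore a prefix of a run on the tree of nodes that it expands, and it costs $O(B)$ expansions.

The proof of Theorem 7 does not use the depth-first order, so its bound holds up to a constant factor. The number of registers is $O(\log^2M(d_*))=O(d_*)$, and the bound on the bits follows from Lemma 13 in the same way. Finally, $M(M(c))\ge2^c$ for $c\ge256$, so $\lambda(d_*)=O(1+\log^*d_*)$. ∎
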